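# A Width Threshold for Mode Connectivity of Federated Learning under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a single model serves many clients with different data distributions. Zhou, Zhang and Tsang showed that two global modes of a two-layer network of width $N$ are joined by seven line segments with small global loss. Their error is of order $\sqrt{\log N/N}$ plus a step-size term, and it grows with data heterogeneity and exponentially with training time. We give a seven-segment path with global error $O(1/N)$ that, for bounded activations, depends on none of these quantities. We then require one path to keep the loss of every client low, and determine the worst-case error up to constants. With $K\le(1-\delta)N$ clients, it is $\Theta(1/N)$ under arbitrary heterogeneity. With $K\ge(1+\delta)N$ clients, an explicit term depending on their $\chi^2$-divergence from the global distribution must be added. For strongly heterogeneous clients, the error jumps from $1/N$ to $1/\sqrt N$ when the number of clients passes the width.

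## I. Introduction

Federated learning [1] fits one model to data held by $K$ clients, whose distributions usually differ. Zhou, Zhang and Tsang [2] asked how this heterogeneity affects mode connectivity, that is, the existence of low-loss paths between trained models. They model its effect on FedAvg as Gaussian noise with a variance factor $h(\alpha)\ge1$. Their main theorem joins two global modes by seven segments, with probability $1-e^{-z^2}$ and error

$$Ce^{CT}\sqrt{h(\alpha)}\left(\frac{\sqrt{\log N}+z}{\sqrt N}+\sqrt\varepsilon\,\big(\sqrt{D+\log N}+z\big)\right).\tag{1}$$

Here $T$ and $h(\alpha)$ are the larger training time and variance factor of the two runs, $\varepsilon$ is the step size, and $D$ is the dimension of a neuron.

This leaves open whether heterogeneity forces a barrier at all. Moreover, (1) controls only the global loss, which can stay constant while individual clients deteriorate. We therefore study paths that must work for all clients at once. Our contributions are the following.

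- We replace (1) by $C/N$, still with seven segments. The bound is deterministic and needs no noise model. On the same path, every client has error at most $C(1/N+R)$, where $R$ is the explicit rate in (3).
- If $K\le(1-\delta)N$, a path with more segments has error $O_\delta(1/N)$ for every client, however heterogeneous the data are.
- We prove matching lower bounds against all continuous paths. The term $1/N$ is necessary for every $K$, and $R$ is necessary once $K\ge(1+\delta)N$.

## II. Related Works

**Data heterogeneity in FL.** The closest work is [2]. Later, Li et al. [3] bounded the loss barrier of averaged client models that are each linearly connected to an anchor model. Grinwald et al. [4] used connected low-loss regions for personalization, and Jian and Liu [5] showed that width reduces the effect of heterogeneity on FedAvg training. We know of no earlier sharp bound for a path that serves many losses simultaneously.

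**Mode connectivity.** Low-loss paths were found experimentally in [6], [7]. Kuditipudi et al. [8] derived them from dropout stability, a condition relaxed in [9]. Shevchenko and Mondelli [10] proved the centralized counterpart of (1), and our seven segments follow the construction of [8], [10]. For regularized ReLU networks, Freeman and Bruna [11] and Baturin [12] connect arbitrary endpoints, at rates whose exponents deteriorate with the input dimension. These results concern a single loss. In that case $1/N$ is the familiar scale of Maurey's sampling argument [13]. Our main results concern many losses.

**Discrepancy theory.** We remove neurons by partial coloring, and the scale $\sqrt{\log(K/N)/N}$ is that of Spencer's theorem [14]. Rothvoss [15] and Eldan and Singh [16] find partial colorings in a convex body by optimizing a random objective. Reis and Rothvoss [17] treat bodies of any exponentially small Gaussian measure. We use this idea with one objective that works along an entire path, and we construct a body that captures the exact dependence on heterogeneity.

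## III. Preliminaries

**Networks.** We consider

$$f_{a,\theta}(x)=\frac1N\sum_{i=1}^Na_i\,\sigma(x;\theta_i),\qquad a\in\mathbb R^N,\quad\theta_i\in\mathbb R^D.$$

A mode $\theta$ is identified with $(\mathbf 1,\theta)$, and trained output weights can be absorbed into $\sigma$. Paths may vary both $\theta$ and the rescaling factors $a$, as does the path in [2]. We call the index $i$ a slot.

**Federated learning.** Client $k\in[K]$ has a distribution $\mathbb P_k$ on pairs $(x,y)$. The global distribution is $\mathbb P_0=\mathbb P=\sum_kp_k\mathbb P_k$, with positive weights summing to one. For a distribution $\mathbb Q$, put $\mathcal L_{\mathbb Q}(a,\theta)=\mathbb E_{\mathbb Q}\,l(f_{a,\theta}(x),y)$. We write $\mathcal L_k$ and $\mathbb E_k$ when $\mathbb Q=\mathbb P_k$. To compare modes trained on two different splits of $\mathbb P$, one pools the two sets of clients.

**Mode connectivity.** We measure a path in two ways.

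**Definition 1** (Connectivity errors). For a continuous path $\pi$ from $\theta$ to $\theta'$, let

$$\varepsilon_{\mathbb Q}(\pi)=\sup_{\nu\in[0,1]}\mathcal L_{\mathbb Q}(\pi(\nu))-\max\{\mathcal L_{\mathbb Q}(\theta),\mathcal L_{\mathbb Q}(\theta')\}.$$

The *global error* of $\pi$ is $\varepsilon_{\mathbb P}(\pi)$. Its *client error* is the supremum of $\varepsilon_{\mathbb Q}(\pi)$ over all mixtures $\mathbb Q$ of $\mathbb P_1,\dots,\mathbb P_K$.

The global error is the quantity bounded in (1). The client error covers each client and each reweighting of the FL objective.

Throughout, $C,c>0$ are absolute constants that may change between occurrences, and $c_\delta>0$ depends only on $\delta$. We write $\|\cdot\|$ for the Euclidean norm and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$.

## IV. Connectivity Analysis for All Clients

We measure heterogeneity directly on the distributions.

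**Definition 2** (Data heterogeneity). Let $\rho_k=d\mathbb P_k/d\mathbb P$. The clients have heterogeneity at most $h$ if $\chi^2(\mathbb P_k\|\mathbb P)=\mathbb E_0(\rho_k-1)^2\le h$ for all $k$.

Identical clients have $h=0$, and equally weighted clients with disjoint supports have $h=K-1$. Define

$$\Lambda=\min\{N,\log(e+K/N)\},\qquad\Gamma=\min\{\Lambda,\log(1+h\Lambda/N)\},\tag{2}$$

$$R=R(N,K,h)=\sqrt{\Gamma/N}.\tag{3}$$

In this section $N\ge16$, and the following assumptions hold $\mathbb P$-almost surely.

**Assumption 1.** The loss $l(\cdot,y)$ is convex with a $2$-Lipschitz derivative $l'$, and $|l'(s,y)|\le4$ for $|s|\le1$. Also, $l(0,y)$ is integrable.

**Assumption 2.** Each mode to be connected satisfies $\frac1N\sum_i\sigma(x;\theta_i)^2\le1$.

Assumption 1 covers the logistic loss and the square loss with $|y|\le1$. In [2], the loss is the square loss, and $|y|$ and $|\sigma|$ are bounded by a constant $B$. Dividing both by $B$ shows that our results apply to every pair of modes in that setting, with errors multiplied by $B^2$.

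Fix a mode $\theta$ and put

$$\Phi(x)=N^{-1/2}\big(\sigma(x;\theta_i)\big)_{i\le N},\qquad F_\xi=\langle\xi,\Phi\rangle,\qquad g_k=\tfrac14\mathbb E_k[l'(f_\theta(x),y)\Phi(x)].$$

Write $\|F\|_k^2=\mathbb E_kF^2$. We have $\|\Phi\|\le1$ and $|f_\theta|\le1$, so $|\langle g_k,\xi\rangle|\le\mathbb E_k|F_\xi|$. Taylor's theorem gives

$$|\mathcal L_k(\mathbf 1+\xi,\theta)-\mathcal L_k(\theta)|\le\frac4{\sqrt N}|\langle g_k,\xi\rangle|+\frac1N\|F_\xi\|_k^2.\tag{4}$$

The next lemma provides a large set of perturbations for which both terms are small.

**Lemma 1** (Perturbations tolerated by all clients). There are a subspace $E\subseteq\mathbb R^N$ of codimension at most $N/8+1$ and a symmetric convex body $\mathcal B$ with $\gamma_N(\mathcal B)\ge e^{-10N}$ such that, for all $\xi\in\mathcal B\cap E$ and $k\in[K]$,

$$\langle g_0,\xi\rangle=0,\qquad\|F_\xi\|_0\le3,\qquad|\langle g_k,\xi\rangle|\le C\sqrt\Gamma,\qquad\|F_\xi\|_k^2\le C(1+\sqrt{N\Gamma}).$$

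If $K\le N/8$, this holds with $\Gamma$ replaced by $0$.

A constant multiple of this set contains a perturbation that removes half of the neurons.

**Theorem 1** (Dropout stability for all clients). For every mode $\theta$, there is $a\in[0,8]^N$ with at most $N/2$ nonzero entries such that

$$|\mathcal L_0(a,\theta)-\mathcal L_0(\theta)|\le\frac CN,\qquad\max_k|\mathcal L_k(a,\theta)-\mathcal L_k(\theta)|\le C\Big(\frac1N+R\Big).$$

If $K\le N/8$, the term $R$ can be omitted.

In [2], [10], the retained neurons are fixed in advance and rescaled equally. Here the neurons and their factors depend on $\theta$, which suffices for connectivity.

**Theorem 2** (Mode connectivity for all clients). Any two modes are joined by a path of seven line segments with global error at most $C/N$ and client error at most $C(1/N+R)$. If $K\le N/8$, the term $R$ can be omitted.

Thus *the heterogeneity factor, the time factor and the step-size term in (1) can all be removed*. The endpoints may be global modes, client modes, or one of each.

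The seven-segment path stores two subnetworks side by side, so each can use only half of the width. Sparsifying their mixture continuously lets us handle almost $N$ clients.

**Theorem 3** (Mode connectivity below the threshold). Let $0<\delta<1$ and $K\le(1-\delta)N$. For arbitrary heterogeneity, any two modes are joined by a piecewise linear path with client error at most $e^{C/\delta}/N$.

Under label skew, every client is a mixture of the same class-conditional distributions. Treating those distributions as the clients shows that *the conditions $K\le N/8$ and $K\le(1-\delta)N$ need only hold for the number of classes*.

The results also cover FedAvg with the unbounded ReLU activation.

**Corollary 1** (FedAvg with ReLU). Take the square loss, $\sigma(x;\vartheta)=\max\{0,\langle x,\vartheta\rangle\}$, $\|x\|\le1$ and $|y|\le1$. Consider two FedAvg runs with local steps

$$\theta_i\leftarrow\theta_i+2s_\tau(y-f_\theta(x))\nabla\sigma(x;\theta_i),$$

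or mini-batch averages of such steps. Suppose that in each run $0\le s_\tau\le1/2$, $\sum_\tau s_\tau\le T$, and initially $\frac1N\sum_i\|\theta_i\|^2\le V_0$. Then Theorems 1–3 hold for all iterates, with errors multiplied by $1+V_0+2T$.

All proofs are in the appendix.

## V. Optimality Results

The upper bounds cannot be improved, even with arbitrary continuous paths and unrestricted real factors $a_i$.

**Theorem 4** (Matching barriers). Let $0<\delta\le1$, $N\ge12/\delta$, $K\ge1$ and $h\ge0$. For each statement below there is an instance with the square loss, a smooth activation, $|y|,|\sigma|\le1$, and $K$ equally weighted clients of heterogeneity at most $h$, together with two modes that minimize $\mathcal L_0$, for which the statement holds.

1. Every continuous path between the modes has global error at least $1/(64N)$.
2. If $K\ge(1+\delta)N$, every continuous path $\pi$ between the modes satisfies $\max_k\varepsilon_{\mathbb P_k}(\pi)\ge c_\delta R$.

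**The worst-case error.** For fixed $\delta$ and large $N$, Theorems 2–4 show that the best achievable client error, in the worst case over instances and pairs of modes, has the following order.

| Regime | Client error |
|---|---|
| $K\le(1-\delta)N$ | $1/N$ |
| $K\ge(1+\delta)N$ and $h\Lambda\le N$ | $(1+\sqrt{h\Lambda})/N$ |
| $K\ge(1+\delta)N$ and $h\Lambda>N$ | $\sqrt{\min\{\Lambda,\log(1+h\Lambda/N)\}/N}$ |

**Strong and mild heterogeneity.** When $h$ is of order $N$, *the error jumps from $1/N$ to $1/\sqrt N$ as $K/N$ crosses one*. When $h$ is a positive constant and $2N\le K\le e^N$, the error is of order $\sqrt{\log(K/N)}/N$.

## VI. Discussion and Future Work

For two-layer networks, heterogeneity plays no role in the worst-case connectivity of the global loss. It matters when every client must be protected and the clients outnumber the neurons. This is compatible with the experiments of [2], which use particular short paths and fixed dropout schemes.

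Three questions remain open:

*i)* We do not determine the error when $K/N\to1$, or the number of segments needed in Theorem 3.

*ii)* The lower bounds use a specially designed activation and worst-case minimizers. The error may be smaller for ReLU, or for typical FedAvg runs from random initialization.

*iii)* Our paths depend on all client distributions. It would be useful to compute them with little communication.

## Appendix: Proofs

### A. Auxiliary Lemmas

We use three published inequalities.

- **Gaussian correlation** [18]. Closed symmetric convex sets $A,B\subseteq\mathbb R^n$ satisfy $\gamma_n(A\cap B)\ge\gamma_n(A)\gamma_n(B)$.
- **Blaschke–Santaló.** For a symmetric convex body $A\subset\mathbb R^j$ with polar $A^\circ$, the product $\operatorname{vol}(A)\operatorname{vol}(A^\circ)$ is at most the squared volume of the Euclidean unit ball, hence at most $(2\pi e/j)^j$.
- **Uniform deviations** [19, Theorem 2.1]. Let $\mathcal G$ be a separable class of functions with values in $[0,b]$ and variances at most $H$. For $m$ i.i.d. samples $Z_j$ and independent signs $\epsilon_j$, put $\mathfrak R=\mathbb E\sup_{G\in\mathcal G}\frac1m\sum_j\epsilon_jG(Z_j)$. With probability at least $1-e^{-s}$,

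$$\sup_{G\in\mathcal G}\Big(\mathbb EG-\frac1m\sum_jG(Z_j)\Big)\le4\mathfrak R+\sqrt{\frac{2Hs}m}+\frac{4bs}{3m}.\tag{5}$$

Call a seminorm *normalized* if it equals $(\xi^\top Q\xi)^{1/2}$ with $Q\succeq0$ and $\operatorname{tr}Q\le1$. Examples on $\mathbb R^n$ are $\|\xi\|/\sqrt n$, $\|F_\xi\|_k$, and $|\langle v,\xi\rangle|$ with $\|v\|\le1$.

**Lemma 2** (Many constraints). Normalized seminorms $r_1,\dots,r_m$ on $\mathbb R^n$ satisfy

$$\gamma_n\Big\{\max_jr_j\le3\sqrt{\log(e+m/n)}\Big\}\ge\exp\Big(-\frac{3n}{e+m/n}\Big)\ge e^{-2n}.$$

*Proof.* Diagonalization and Jensen's inequality give $\int e^{r_j^2/4}d\gamma_n\le\sqrt2$. Each constraint therefore fails with probability at most $p=\sqrt2(e+m/n)^{-2}<1/2$. By Gaussian correlation, all of them hold with probability at least $(1-p)^m\ge e^{-2mp}$, which gives the claim. ∎

**Lemma 3** (One direction for many subspaces). Let $\|\cdot\|_*$ be a norm on $\mathbb R^n$ whose unit ball $\mathcal B$ has $\gamma_n(\mathcal B)\ge e^{-10n}$. Let $0<\kappa\le1$ and $\eta=\kappa e^{-1-13/\kappa}$. Given at most $4^n$ subspaces of dimension at least $\kappa n$, there is $w$ with $\|w\|\le2\sqrt n$ such that each subspace contains a vector $z$ with

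$$\|z\|_*\le1,\qquad\langle w,z\rangle\ge\eta n.$$

*Proof.* Let $E$ be one of the subspaces and $j=\dim E$. The Gaussian measure of a section of $\mathcal B$ parallel to $E$ is an even log-concave function of the offset, so the central section is largest. Thus $\operatorname{vol}_j(\mathcal B\cap E)\ge(2\pi)^{j/2}e^{-10n}$.

Draw $w\sim\gamma_n$. If $E$ contains no suitable $z$, then the projection of $w$ onto $E$ lies in $\eta n(\mathcal B\cap E)^\circ$, with the polar taken in $E$. The Gaussian density on $E$ is at most $(2\pi)^{-j/2}$. By Blaschke–Santaló, this event has probability at most

$$(e\eta n/j)^je^{10n}\le e^{-13j/\kappa+10n}\le e^{-3n}.$$

The union over the subspaces has probability less than $1/4$. Also, $\|w\|>2\sqrt n$ has probability at most $1/4$. ∎

**Lemma 4** (One sample for almost all clients). Suppose $\Lambda=\log(e+K/N)$. Put $H=1+h$ and $m_i=\lceil2500H\Lambda8^i\rceil$ for $i\ge1$. There are points $x_1,x_2,\dots$ with $\|\Phi(x_j)\|\le1$ such that, writing

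$$S_i(\xi)=\max_{j\le m_i}|F_\xi(x_j)|,\qquad S(\xi)=\sum_{i\ge1}2^{-i}S_i(\xi),$$

all but at most $N/8$ clients satisfy

$$\mathbb E_k|F_\xi|\le S(\xi)+\Lambda^{-1/2}\|\xi\|\quad\text{for every }\xi.\tag{6}$$

*Proof.* Draw $Z_j=(x_j,y_j)$ independently from $\mathbb P$. Fix $k$ and $i$, and let $\bar\rho=\min\{\rho_k,2^iH\}$. Since $\mathbb E_0\rho_k^2\le H$ and $(r-b)_+\le r^2/(4b)$ for $b>0$,

$$\mathbb E_0(\rho_k-\bar\rho)\le2^{-i-2}.\tag{7}$$

Put $\phi(r)=\min\{1,r_+\}$ and consider the functions

$$G_{\xi,t}=\bar\rho\,\phi\big(\sqrt\Lambda(F_\xi-t)\big),\qquad\|\xi\|\le1,\quad0\le t\le1.$$

They take values in $[0,2^iH]$ and have variances at most $H$. The Rademacher contraction inequality gives

$$\mathfrak R\le\frac{\sqrt\Lambda}{m_i}\,\mathbb E\Big(\Big\|\sum_{j\le m_i}\epsilon_j\bar\rho(Z_j)\Phi(x_j)\Big\|+\Big|\sum_{j\le m_i}\epsilon_j\bar\rho(Z_j)\Big|\Big)\le2\sqrt{\frac{H\Lambda}{m_i}}.$$

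With $s=2^{i+1}\Lambda$, the right side of (5) is at most $(\frac8{50}+\frac2{50}+\frac8{7500})2^{-i}\le2^{-i-2}$.

Suppose that (5) holds, and let $\|\xi\|\le1$. For $t=S_i(\xi)$, the function $G_{\xi,t}$ vanishes on the first $m_i$ samples, so $\mathbb E_0G_{\xi,t}\le2^{-i-2}$. Adding (7), and applying the same argument to $-\xi$, gives

$$\mathbb P_k\big\{|F_\xi|>S_i(\xi)+\Lambda^{-1/2}\big\}\le2^{-i}.$$

The decreasing rearrangement of $|F_\xi|$ is therefore at most $S_i(\xi)+\Lambda^{-1/2}$ on $(2^{-i},2^{-i+1})$. If this holds for every $i$, integration and homogeneity give (6).

Hence (6) fails for a given client with probability at most $\sum_{i\ge1}e^{-2^{i+1}\Lambda}\le2e^{-4\Lambda}\le e^{-\Lambda}/8$. The expected number of failing clients is at most $Ke^{-\Lambda}/8\le N/8$. ∎

### B. Proof of Lemma 1

**The quadratic terms.** Put $q=2+\log(1+h)$ and impose the constraints

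$$\|\xi\|\le3\sqrt N,\quad\|F_\xi\|_0\le3,\quad\|F_\xi\|_{L^{2q}(\mathbb P)}\le3\sqrt{2q},\quad\max_{k\in[K]}\|F_\xi\|_k\le3\sqrt{\log(e+K/N)}.\tag{8}$$

For Gaussian $\xi$, each $F_\xi(x)$ is a centered Gaussian of variance at most one. By Markov's inequality, each of the first three constraints fails with probability at most $1/9$. Lemma 2 and Gaussian correlation show that (8) defines a set of measure at least $\frac23e^{-2N}$.

The first and last constraints give $\|F_\xi\|_k^2\le9\Lambda$. With $q'=q/(q-1)\le2$, Jensen's inequality gives

$$\mathbb E_0\rho_k^{q'}=\mathbb E_k\rho_k^{q'-1}\le(1+h)^{q'-1}.$$

Thus $\|\rho_k\|_{L^{q'}(\mathbb P)}\le(1+h)^{1/q}\le e$, and Hölder's inequality yields $\|F_\xi\|_k^2\le18eq$. Consequently,

$$\|F_\xi\|_k^2\le C\big(1+\min\{\Lambda,\log(1+h)\}\big).\tag{9}$$

The minimum in (9) is at most $C\sqrt{N\Gamma}$. If $\Gamma=\Lambda$, this follows from $\Lambda\le N$. Otherwise $\Gamma\ge\log(1+h/N)$. For $h\le N$, we then have $\log(1+h)\le\sqrt h\le\sqrt{2N\Gamma}$. For $h>N$, we have $\log2\le\Gamma\le N$, so $\log(1+h)\le\log N+\Gamma\le C\sqrt{N\Gamma}$.

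**The linear terms.** If $K\le N/8$, take $E=\{g_0,\dots,g_K\}^\perp$ and let (8) define $\mathcal B$. Since $\Lambda\le2$, this proves the last assertion of the lemma. For general $K$ there are three cases.

*Case 1: $h\Lambda\le N$.* The matrix $\mathbb E_0\Phi\Phi^\top$ has trace at most one, so at most $N/8$ of its eigenvalues exceed $8/N$. Let $E$ be the orthogonal complement of the corresponding eigenvectors and $g_0$. For $\xi\in E$,

$$|\langle g_k,\xi\rangle|=|\langle g_k-g_0,\xi\rangle|\le\mathbb E_0|(\rho_k-1)F_\xi|\le\sqrt{8h/N}\,\|\xi\|.$$

So the projection $\tilde g_k$ of $g_k$ onto $E$ has norm at most $\sqrt{8h/N}$. Add the constraints

$$\max_k|\langle\tilde g_k,\xi\rangle|\le3\sqrt{(8h/N)\log(e+K/N)},$$

which have measure at least $e^{-2N}$ by Lemma 2. Together with $\|\xi\|\le3\sqrt N$, they give $|\langle g_k,\xi\rangle|\le3\sqrt{8h\Lambda/N}\le12\sqrt\Gamma$ on $E$.

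*Case 2: $h\Lambda>N$ and $\Lambda=N$.* Take $E=g_0^\perp$. Here $\Gamma=\min\{\Lambda,\log(1+h)\}\ge\log2$, so (9) gives $|\langle g_k,\xi\rangle|\le\|F_\xi\|_k\le C\sqrt\Gamma$.

*Case 3: $h\Lambda>N$ and $\Lambda<N$.* Apply Lemma 4, and let $E$ be the orthogonal complement of $g_0$ and the vectors $g_k$ of the exceptional clients. For every other client,

$$\langle g_k,\xi\rangle\le S(\xi)+\Lambda^{-1/2}\|\xi\|\quad\text{for all }\xi.$$

A sum of support functions is the support function of the Minkowski sum. Hence $g_k=g_k'+g_k''$, where $|\langle g_k',\cdot\rangle|\le S$ and $\|g_k''\|\le\Lambda^{-1/2}$. Add the constraints

$$\max_k|\langle g_k'',\xi\rangle|\le3,\qquad S_i(\xi)\le3\sqrt{\log(e+m_i/N)}\quad(i\ge1).$$

By Lemma 2, the first has measure at least $e^{-2N}$. Since $m_i\ge2500\cdot8^iN$, Lemma 2 and Gaussian correlation show that the others jointly have measure at least $\exp(-3\sum_iN^2/m_i)\ge e^{-N}$.

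In this case $h>1$, so $\log(e+m_i/N)\le C(i+\log(1+h\Lambda/N))$. Therefore $|\langle g_k,\xi\rangle|\le S(\xi)+3\le C\sqrt{\log(1+h\Lambda/N)}$ on $E$. We also have $|\langle g_k,\xi\rangle|\le3\sqrt\Lambda$, so $|\langle g_k,\xi\rangle|\le C\sqrt\Gamma$.

In each case, let $\mathcal B$ be the intersection of all imposed constraints. It is compact, symmetric and convex. Gaussian correlation gives $\gamma_N(\mathcal B)\ge\frac23e^{-5N}\ge e^{-10N}$. ∎

### C. Proof of Theorem 1

Take $E$ and $\mathcal B$ from Lemma 1. Let $\|\cdot\|_*$ be the norm with unit ball $\mathcal B$, and put $E'=E\cap\mathbf 1^\perp$. For each $I\subseteq[N]$ with $|I|\ge N/4+2$, the vectors of $E'$ supported on $I$ form a subspace of dimension at least $N/8$. Apply Lemma 3 to these subspaces with $\kappa=1/8$. Let $\xi$ minimize

$$J(\xi)=\tfrac12\eta N\|\xi\|_*-\langle w,\xi\rangle\quad\text{over }E'\cap[-1,7]^N.$$

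Let $I=\{i:-1<\xi_i<7\}$. If $|I|\ge N/4+2$, take the corresponding vector $z$ from Lemma 3. For small $s>0$, the point $\xi+sz$ is feasible and $J(\xi+sz)\le J(\xi)-s\eta N/2$, a contradiction. Thus $|I|<N/4+2$.

The entries of $a=\mathbf 1+\xi$ are nonnegative and sum to $N$, so at most $N/8$ of them equal $8$. Hence $a$ has fewer than $3N/8+2\le N/2$ nonzero entries.

Finally, $J(\xi)\le J(0)=0$ and $\langle w,\xi\rangle\le14N$ imply $\|\xi\|_*\le28/\eta$. Since $\eta$ is an absolute constant, Lemma 1 and (4) give the bounds. ∎

### D. Proof of Theorem 2

Apply Theorem 1 to $\theta$ and $\theta'$, obtaining $a,a'$ with supports $\mathcal A,\mathcal A'$. Since $|\mathcal A|+|\mathcal A'|\le N$, there is an injection $\iota$ from $\mathcal A\cap\mathcal A'$ into $[N]\setminus(\mathcal A\cup\mathcal A')$. Extend it by the identity on $\mathcal A'\setminus\mathcal A$, so that $\iota(\mathcal A')$ is disjoint from $\mathcal A$. Following [8], [10], make these linear moves.

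1. Change the factors from $\mathbf 1$ to $a$.
2. Put $\theta_i'$ in slot $\iota(i)$, for $i\in\mathcal A'$.
3. Change the factors to $a_i'$ in slot $\iota(i)$, for $i\in\mathcal A'$, and to zero elsewhere.
4. Put $\theta_i'$ in slot $i$, for $i\in\mathcal A\cap\mathcal A'$.
5. For these $i$, transfer the factor from slot $\iota(i)$ to slot $i$.
6. Put $\theta_i'$ in slot $i$, for $i\notin\mathcal A'$.
7. Change the factors from $a'$ to $\mathbf 1$.

Moves 2, 4 and 6 affect only slots with factor zero. Move 5 transfers weight between identical neurons. These four moves preserve the network function.

Along the other moves, the function is a convex combination of $f_\theta$, $f_{a,\theta}$, $f_{a',\theta'}$ and $f_{\theta'}$. The bounds of Theorem 1 pass to mixtures of clients by linearity, so convexity of the loss finishes the proof. ∎

### E. Proof of Theorem 3

If $N<4/\delta$, then $R\le\sqrt{2/N}\le\sqrt{8/\delta}\,/N$ and Theorem 2 suffices. Assume $N\ge4/\delta$.

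**A network of double width.** Put $n=2N$ and redefine

$$\Phi(x)=n^{-1/2}\big(\sigma(x;\theta_1),\dots,\sigma(x;\theta_N),\sigma(x;\theta_1'),\dots,\sigma(x;\theta_N')\big).$$

Again $\|\Phi\|\le1$ and $F_u=\langle u,\Phi\rangle$. A vector of factors $u\in\mathbb R^n$ represents the function $f^u=\sqrt{2/N}\,F_u$, with losses $\mathcal L_k(u)$. For $t\in[0,1]$, let

$$b_t=((1-t)\mathbf 1,t\mathbf 1),\qquad\lambda_{k,t}(\xi)=\mathbb E_k[l'(f^{b_t}(x),y)F_\xi(x)].$$

Since $f^{b_t}=(1-t)f_\theta+tf_{\theta'}$, Assumption 1 gives

$$|\lambda_{k,t}(\xi)-\lambda_{k,t'}(\xi)|\le4|t-t'|\,\|F_\xi\|_k.\tag{10}$$

Define $\|\xi\|_*=\frac14\max\{\|\xi\|/\sqrt n,\max_{k\in[K]}\|F_\xi\|_k\}$. As $K+1\le n$, its unit ball has measure at least $e^{-2n}$ by Lemma 2.

For $I\subseteq[n]$ with $|I|\ge K+2+\delta N/4$ and $t'\in\{0,1/N,\dots,1\}$, let $E_{I,t'}$ consist of the vectors that are supported on $I$, sum to zero on each half of the coordinates, and are annihilated by $\lambda_{1,t'},\dots,\lambda_{K,t'}$. There are at most $4^n$ such subspaces, each of dimension at least $\delta n/8$. Lemma 3 with $\kappa=\delta/8$ provides $w$ and $\eta$.

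**A continuous sparse curve.** Let $A=8/\delta$ and $\Delta=\{a\in[0,A]^N:\sum_ia_i=N\}$. Put $U_t=(1-t)\Delta\times t\Delta$ and

$$\Psi_t(\xi)=\|\xi\|_*+\frac{\sqrt N}8\max_k|\lambda_{k,t}(\xi)|+\frac14\sqrt{1+\|\xi\|^2/n}.$$

Let $u_t$ minimize

$$J_t(u)=\tfrac14\eta n\,\Psi_t(u-b_t)-\langle w,u-b_t\rangle\quad\text{over }U_t.$$

The objective is jointly continuous and strictly convex in $u$. The compact convex sets $U_t$ vary continuously in the Hausdorff metric. Hence $u_t$ is unique, and it is continuous in $t$ by the maximum theorem.

Let $I=\{i:0<(u_t)_i<A(b_t)_i\}$, and suppose $|I|\ge K+2+\delta N/4$. Choose a grid point $t'$ within $1/(2N)$ of $t$, and take $z\in E_{I,t'}$ from Lemma 3. For small $s>0$, the point $u_t+sz$ belongs to $U_t$. By $\|z\|_*\le1$ and (10), this move increases each of the three terms of $\Psi_t$ by at most $s$. It therefore decreases $J_t$ by at least $s\eta n/4$, a contradiction.

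In each half, at most $N/A$ nonzero coordinates attain their upper bound. Consequently,

$$|\operatorname{supp}u_t|<K+2+\delta N/2\le N.\tag{11}$$

Comparing $J_t(u_t)$ with $J_t(b_t)$, and using $\|u_t-b_t\|\le A\sqrt n$, gives $\Psi_t(u_t-b_t)\le W:=9A/\eta$. Taylor's theorem at $b_t$ and convexity now yield

$$\mathcal L_k(u_t)\le(1-t)\mathcal L_k(\theta)+t\mathcal L_k(\theta')+\epsilon,\qquad\epsilon:=\frac{8\sqrt2\,W+32W^2}N\le\frac{e^{C/\delta}}N.$$

**Realization in $N$ slots.** Call $u$ *good* if there is $t\in[0,1]$ such that

$$\mathcal L_k(u)<(1-t)\mathcal L_k(\theta)+t\mathcal L_k(\theta')+2\epsilon\quad\text{for all }k.$$

The good vectors form an open convex set containing $b_0$, $b_1$ and the compact curve $\{u_t\}$. Write $\wedge$ for the coordinatewise minimum. For a sufficiently fine partition $0=t_0<\dots<t_m=1$, all of

$$b_0,\quad u_{t_0},\quad u_{t_0}\wedge u_{t_1},\quad u_{t_1},\quad u_{t_1}\wedge u_{t_2},\quad\dots,\quad u_{t_m}$$

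are good. Consecutive vectors have nested supports of size at most $N$. To pass from one to the next, put any missing neurons into slots with factor zero, and then interpolate the factors.

We arrive at a network representing $u_1$, which uses only neurons of $\theta'$. By (11), it has a slot with factor zero. A neuron can be relocated to such a slot without changing the function, as in moves 4 and 5 above. Finitely many relocations put every active neuron in its own slot of $\theta'$. Fill the remaining slots with their neurons from $\theta'$, and interpolate to $b_1$.

Every function on this path is represented by a good vector. Its client error is therefore at most $2\epsilon$. ∎

### F. Proof of Corollary 1

Let $V(\theta)=\frac1N\sum_i\|\theta_i\|^2$ and $r=y-f_\theta(x)$. We have $\langle\theta_i,\nabla\sigma(x;\theta_i)\rangle=\sigma(x;\theta_i)$ and $\|\nabla\sigma\|\le1$. A step of size $s\le1/2$ thus increases $V$ by at most

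$$4sr(y-r)+4s^2r^2\le4s(|r|-r^2/2)\le2s.$$

By convexity of $V$, upper bounds on $V$ are preserved by mini-batch and server averaging. Every iterate therefore satisfies $\frac1N\sum_i\sigma(x;\theta_i)^2\le V_0+2T$. Divide $y$ and $\sigma$ by $\sqrt{1+V_0+2T}$ and apply Theorems 1–3. ∎

### G. Proof of Theorem 4

We first construct clients that detect every perturbation.

**Lemma 5** (Detecting clients). Let $0<\delta\le1$, $M\ge4/\delta$, $K\ge(1+\delta)M$ and $h\ge0$. There are laws $\mathbb Q_1,\dots,\mathbb Q_K$ of $(z,\zeta)\in\{\pm1\}^M\times\{\pm1\}$, with average $\mathbb Q$, such that:

- under $\mathbb Q$, the sign $\zeta$ is uniform and independent of $z$;
- $\chi^2(\mathbb Q_k\|\mathbb Q)\le h$ for all $k$;
- the vectors $\mu_k=\mathbb E_{\mathbb Q_k}[\zeta z]$ satisfy $\max_k\langle\mu_k,v\rangle\ge c_\delta R(M,K,h)\|v\|_1$ for all $v\in\mathbb R^M$.

*Proof.* In this proof, $\Lambda$ and $R$ are computed with $M$ in place of $N$.

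**Reductions.** It suffices to construct at most $K$ laws, since we may add copies of $\mathbb Q$. Replacing $\mathbb Q_k$ by $(1-p)\mathbb Q+p\mathbb Q_k$ multiplies its divergence by $p^2$ and $\mu_k$ by $p$. For $h<1$, we have $R(M,K,h)\le\sqrt{2h}\,R(M,K,1)$. We may therefore assume $h\ge1$ and allow divergence $Ch$.

We may also use auxiliary variables and extra coordinates, padding $v$ with zeros. Discarding them does not increase the divergence.

Both constructions below use blocks of $n$ coordinates and vectors $G_1,\dots,G_m\in\{\pm1\}^n$. Under $\mathbb Q$, draw a uniform index $J\in[m]$, a uniform sign $\zeta$, and a uniform sign $s_b$ for each block $b$, all independently. Block $b$ of $z$ is $s_bG_J$. Note that the products $\zeta s_b$ are independent uniform signs.

There is an absolute integer $C_1$ such that, for every $n$ and $m=C_1n$, one can choose the $G_j$ with

$$\frac1m\sum_j|\langle G_j,v\rangle|\ge\frac{\|v\|}{16}\quad\text{for all }v\in\mathbb R^n.\tag{12}$$

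Indeed, for a uniform sign vector $G$, the Paley–Zygmund inequality gives probability at least $3/16$ to the event $|\langle G,v\rangle|\ge\|v\|/2$. These events are unions of two halfspaces, so they form a class of VC dimension $O(n)$. The expected uniform error of their frequencies in $m$ samples is at most $C\sqrt{n/m}$. For large $C_1$, some sample gives every event frequency at least $1/8$, which proves (12).

**Case 1: $K\ge4C_1M$.** Use the vectors in (12), and put

$$q=\min\{M,\lfloor\log_2(K/(2C_1M))\rfloor\}\ge c\Lambda.$$

We will choose $n\le M/q$ and $\beta\in(0,1]$. Form $p=\lceil M/(nq)\rceil\le2M/(nq)$ groups of $q$ blocks each. For each group, each $j\in[m]$ and each $\epsilon\in\{\pm1\}^q$, create a client with density

$$m\,\mathbf 1\{J=j\}\prod_{b\text{ in the group}}(1+\beta\epsilon_b\zeta s_b).$$

There are $pm2^q\le K$ clients. Their densities average to one and have second moment $m(1+\beta^2)^q\le C_1ne^{q\beta^2}$.

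The client's vector $\mu$ equals $\beta\epsilon_bG_j$ on each block $b$ of its group, and vanishes elsewhere. Maximize over $\epsilon$, and then average over $j$ and the groups. By (12),

$$\max_k\langle\mu_k,v\rangle\ge\frac\beta{16p}\sum_b\|v_b\|\ge\frac{\beta q\sqrt n}{32M}\|v\|_1.\tag{13}$$

If $hq\le M$, take $n=\lfloor h\rfloor$ and $\beta=q^{-1/2}$. The divergences are at most $eC_1h$, and the coefficient in (13) is at least $c\sqrt{hq}/M\ge cR$.

If $hq>M$, take $n=\lfloor M/q\rfloor$ and $q\beta^2=\min\{q,\log(1+hq/M)\}$. The divergences are at most $C_1(M/q+h)\le2C_1h$, and the coefficient is at least $c\sqrt{q\beta^2/M}\ge cR$.

**Case 2: $(1+\delta)M\le K<4C_1M$.** Now $\Lambda\le C$, so $R\le C\sqrt{\min\{h,M\}}/M$. Let $n$ be the largest power of two not exceeding $\min\{h,\delta M/4\}$. As in the classical discrepancy lower bound [14], take $m=n$ and let the $G_j$ be the rows of a Hadamard matrix. Work in dimension $M'=n\lceil M/n\rceil\le(1+\delta/4)M$.

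For each of the $M'$ pairs $i=(b,j)$, let $\nu_i$ equal $G_j$ on block $b$ and zero elsewhere. The densities

$$\rho_i^\pm=n\,\mathbf 1\{J=j\}(1\pm\zeta s_b)$$

have second moment $2n\le2h$, and $\mathbb E_{\mathbb Q}[\rho_i^\pm\zeta z]=\pm\nu_i$.

Using all of them would require $2M'$ clients, so we merge the negative ones. Put $q=\lceil4/\delta\rceil$, and split the indices into $\lceil M'/q\rceil$ sets of size at most $q$. For every index $i$ and every such set $I$, create clients with respective densities

$$1+\frac{\rho_i^+-1}q\qquad\text{and}\qquad1+\frac1q\sum_{i\in I}(\rho_i^--1).$$

These are convex combinations of $1$ and the $\rho_i^\pm$, so their divergences are at most $2h$. They average to one because $\sum_i(\rho_i^++\rho_i^--2)=0$. Their number is at most $(1+\delta/4)^2M+1\le K$.

Let $\tau=\max_k\langle\mu_k,v\rangle$, which is nonnegative because the $\mu_k$ sum to zero. We have

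$$\langle\nu_i,v\rangle\le q\tau\quad\text{for every }i,\qquad-\sum_{i\in I}\langle\nu_i,v\rangle\le q\tau\quad\text{for every }I.$$

Hence $|\langle\nu_i,v\rangle|\le q^2\tau$ for all $i$. The $\nu_i$ form an orthogonal basis of $\mathbb R^{M'}$ with squared norms $n$, so

$$q^2\tau\ge\sqrt{n/M'}\,\|v\|\ge\frac{\sqrt n}{M'}\|v\|_1.$$

Since $n\ge\delta\min\{h,M\}/8$, this gives $\tau\ge c_\delta R\|v\|_1$. ∎

*Proof of Theorem 4.* As in the disconnected example of [8], we use two representations of one function whose average needs too many neurons. Let $1\le b\le N$ and $M=N+b$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For $x\in[-1,1]^M$ and $\vartheta\in\mathbb R$, set

$$\sigma(x;\vartheta)=\sum_{j=1}^Mx_j\varphi(\vartheta-j).$$

Then $|\sigma|\le1$ and $f_{a,\theta}(x)=\langle u,x\rangle$, where $u_j=\frac1N\sum_ia_i\varphi(\theta_i-j)$. The vector $u$ depends continuously on $(a,\theta)$ and has at most $N$ nonzero entries.

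Take the modes $\theta_i=i$ and $\theta_i'=b+i$. Their coefficient vectors are $\bar u\pm d/(2N)$, where $\bar u$ is their average and

$$d=\mathbf 1_{\{1,\dots,b\}}-\mathbf 1_{\{N+1,\dots,M\}}.$$

Every entry of $\bar u$ is at least $1/(2N)$, and $\|\bar u\|_1=1$.

Let $\mathbb Q_k$ be laws of $(z,\zeta)\in\{\pm1\}^M\times\{\pm1\}$ under whose average $\zeta$ is uniform and independent of $z$. Put $\mu_k=\mathbb E_{\mathbb Q_k}[\zeta z]$. Define $\mathbb P_k$ as the law under $\mathbb Q_k$ of

$$x=\frac14\Big(z-\frac{\langle z,d\rangle}{2b}d\Big),\qquad y=\langle\bar u,x\rangle-\frac\zeta2.$$

This map does not increase the divergences. Also, $\|x\|_\infty\le1/2$, $|y|\le1$ and $\langle d,x\rangle=0$. Both modes therefore have loss $1/4$ on every client. Under $\mathbb P$ they compute $\mathbb E[y\mid x]$, so they minimize the global loss.

Along any continuous path between the modes, $\langle u-\bar u,d\rangle$ changes sign. Choose a point where it vanishes, and put $v=u-\bar u$. There $\langle v,x\rangle=\langle v,z\rangle/4$, and so

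$$\mathcal L_k=\frac14+\frac14\langle\mu_k,v\rangle+\frac1{16}\mathbb E_{\mathbb Q_k}\langle v,z\rangle^2.\tag{14}$$

At least $b$ entries of $u$ vanish. Thus

$$\|v\|_1\ge\frac b{2N},\qquad\|v\|^2\ge\frac b{4N^2}.\tag{15}$$

For statement 1, take $b=N$ and let every $\mathbb Q_k$ be uniform. By (14) and (15), the global loss exceeds $1/4$ by $\|v\|^2/16\ge1/(64N)$.

For statement 2, take $b=\lfloor\delta N/3\rfloor\ge\delta N/4$. Then $M\ge12/\delta$ and $K\ge(1+\delta/3)M$, so Lemma 5 applies with $\delta/3$. Since $N\le M\le2N$, the definitions (2) and (3) give $R(M,K,h)\ge cR(N,K,h)$. By (14) and (15), some client has loss at least $1/4+c_\delta R(N,K,h)$. ∎
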